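# Almost maximally violated $\{0,1/2\}$-cuts are hard to separate on planar graphs of maximum degree three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Pokutta and Schulz proved that separating $\{0,1/2\}$-cuts is strongly NP-hard for the clique formulation of the stable set problem. We prove a gap version of their theorem for planar graphs of maximum degree three. For every fixed $\varepsilon>0$, it is strongly NP-hard to distinguish points in dimension $n$ that violate a $\{0,1/2\}$-cut by at least $1/2-n^{-1+\varepsilon}$ from points in the split closure. The exponent is best possible unless P = NP. It relies on a recent theorem of Hair and Sahai on linear codes; every constant violation below $1/2$ is obtained without that theorem.

*Keywords:* Integer programming, $\{0,1/2\}$-cuts, Split closure, Stable sets, Separation, Computational complexity

## 1. Introduction

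Let $P=\{x\in\mathbb R^n: Ax\le b\}$, where $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Every $\mu\in\{0,1\}^m$ with $\mu^{\mathsf T}A\equiv0$ and $\mu^{\mathsf T}b\equiv1\pmod 2$ yields the *$\{0,1/2\}$-cut* $\frac12\mu^{\mathsf T}Ax\le\frac12(\mu^{\mathsf T}b-1)$ [8]. Its *violation* at a point $\hat x\in P$, that is, its left-hand side minus its right-hand side, equals

$$\tfrac12\bigl(1-\mu^{\mathsf T}(b-A\hat x)\bigr).\tag{1}$$

This is at most $1/2$. Adding all these cuts to $P$ gives the $\{0,1/2\}$-closure $P_{1/2}$. The *split closure* [12] is

$$P^S=\bigcap_{(\pi,\pi_0)\in\mathbb Z^{n+1}}\operatorname{conv}\{x\in P:\ \pi^{\mathsf T}x\le\pi_0\ \text{ or }\ \pi^{\mathsf T}x\ge\pi_0+1\}.$$

Writing $P_I$ for the integer hull and $P'$ for the Gomory–Chvátal closure, one has $P_I\subseteq P^S\subseteq P'\subseteq P_{1/2}\subseteq P$.

For a graph $G$ on $n$ vertices, let $A_G$ be the matrix whose rows are the incidence vectors of the maximal cliques. We call $A_Gx\le\mathbf 1$, $-x\le\mathbf 0$ the *clique system* of $G$, and denote the polytope it defines by $Q(G)\subseteq[0,1]^n$. Letchford, Pokutta and Schulz [20] showed that membership in $P_{1/2}$ is strongly coNP-complete for polytopes in the unit cube, and even for clique systems with $O(n)$ maximal cliques. Their graphs contain large cliques, and the violation in their second reduction tends to zero as the instance grows. On the other hand, a cut with violation exactly $1/2$ can always be found in polynomial time if one exists [9]. One might therefore hope that separation becomes easy on sparse graphs, or when some cut is violated by almost $1/2$. We impose both restrictions at once.

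> Given a planar graph $G$ with $n$ vertices and maximum degree at most three, and a point $\hat x\in Q(G)$, does $\hat x$ violate a $\{0,1/2\}$-cut of the clique system by at least $1/2-n^{-1+\varepsilon}$, or does it lie in the split closure of $Q(G)$? One of the two is promised to hold.

Our main result, Theorem 2.2, says that this problem is strongly NP-hard for every fixed $\varepsilon\in(0,1)$. The matrix $A_G$ has at most three ones in each row and in each column, so the theorem contains both theorems of [20]. It also shows that membership in the Gomory–Chvátal closure and in the split closure is strongly coNP-hard on these graphs. The reduction is self-contained. To reach the exponent $-1+\varepsilon$, we apply it to a hardness theorem from a recent preprint of Hair and Sahai [18]. For a constant violation $1/2-\varepsilon$, and for the consequences for membership, the older result of Cheng and Wan [11] is enough.

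The theorem is proved in Section 2. Section 3 shows that its parameters cannot be improved unless P = NP. A violation of $1/2-c/n$ can be detected in polynomial time for every constant $c$. Separation is also polynomial on graphs of maximum degree two, and on every minor-closed class that omits a planar graph.

### 1.1. Related work

Caprara and Fischetti [8] related $\{0,1/2\}$-cuts to binary codes and proved that their separation is NP-hard. They also gave polynomial algorithms for matrices with at most two odd entries per row, or at most two per column, in the presence of bounds on the variables. Brugger and Schulz [6] extended the hardness result of [20] to systems that contain all the bounds $\mathbf 0\le x\le\mathbf 1$. Brandl and Schulz [5] observed that the construction in [6] gives hardness with three odd entries per column, and with at most three odd entries in all rows but one. That construction is not of set-packing type. Approximation schemes for closures of packing polytopes are given in [5,15]. They approximate the objective value, and they do not detect cuts with a large violation in the sense of (1).

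Separation is NP-hard for Gomory–Chvátal cuts [14] and for split cuts [10]. Whether the first of these results holds in the unit cube was asked in [20] and answered affirmatively by Cornuéjols, Lee and Li [13], whose reduction gives weak NP-hardness. Lee [19] treated split cuts in the cube. Eisenbrand, Fiorini, Rohwedder and Wei [15] transferred the result of [13] to packing polytopes with general nonnegative coefficients. We know of no earlier hardness result for any of the three closures for clique systems of planar or bounded-degree graphs.

Our proof borrows several ideas. The recursive composition of a code with itself follows Arora, Babai, Stern and Sweedyk [1]. Crossing two wires by three additions modulo 2 is classical [21]. Relaxing each parity check separately is the basis of linear programming decoding [16], and arguments with half-integral points are standard in lower bounds for cutting planes [7]. The main new step is to combine these so that a single point survives all split cuts while the graph stays planar and nearly as small as the gap.

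## 2. A reduction from MINIMUM DISTANCE

The minimum distance $d$ of a linear code $C\subseteq\mathbb F_2^N$ is the least number of ones in a nonzero codeword, with $d=\infty$ if $C=\{0\}$. We start from the following gap problem.

> Given a binary linear code of length $N$, by a basis or a parity-check matrix, and a positive integer $R$, distinguish $d\le R$ from $d>\gamma R$.

**Theorem 2.1.** *This problem is NP-hard under deterministic polynomial-time many-one reductions*

*(a) for every constant $\gamma>1$* (Cheng and Wan [11]; see also [2])*;*

*(b) for $\gamma=N^{1-\delta}$ and every fixed $\delta\in(0,1)$* (Hair and Sahai [18, Theorem 1.6])*.*

Our main result is the following.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$. Given a planar graph $G$ with $n$ vertices and maximum degree at most three, and a point $\hat x\in Q(G)$, it is strongly NP-hard to distinguish between the following cases.*

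*(Y) The point $\hat x$ violates a $\{0,1/2\}$-cut of the clique system, and the violation is at least $1/2-n^{-1+\varepsilon}$.*

*(N) The point $\hat x$ lies in the split closure of $Q(G)$.*

*This holds even if $A_G\hat x=\mathbf 1$ and the left-hand side of the cut in (Y) has only coefficients 0 and 1.*

**Corollary 2.3.** *For clique systems of planar graphs of maximum degree at most three, membership in the $\{0,1/2\}$-closure is strongly coNP-complete. Membership in the Gomory–Chvátal closure and in the split closure is strongly coNP-hard.*

The corollary follows from the inclusions $P^S\subseteq P'\subseteq P_{1/2}$ and the fact that $\mu$ certifies a violation. The theorem rests on the next proposition, which uses no complexity result.

**Proposition 2.4.** *Fix an integer $t\ge1$. Given a nonzero binary linear code of length $N$ with minimum distance $d\ge2$, and an integer $M\ge2$, one can construct in polynomial time a planar graph $G$ and a point $\hat x\in Q(G)$ with the following properties.*

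*(a) The graph has maximum degree at most three, and $N^t\le n=O(N^{t+4})$. The entries of $\hat x$ are multiples of $1/(2M)$, and $A_G\hat x=\mathbf 1$.*

*(b) Some $\{0,1/2\}$-cut with 0/1 coefficients on the left-hand side has violation $\frac12(1-d^t/M)$ at $\hat x$.*

*(c) If $d^t\ge M$, then $\hat x$ lies in the split closure of $Q(G)$.*

**Proof of Theorem 2.2.** Fix an integer $t>5/\varepsilon$. Take an instance of Theorem 2.1(b) with $\delta=1/t$, length $N_0$, distance $d_0$ and threshold $R$. If the code is $\{0\}$, or $N_0$ is below a suitable constant, we solve the instance directly. We then output the point $\frac12\mathbf 1$ together with a 5-cycle for (Y), or with a single edge for (N). Otherwise $d_0\le N_0$, so we may assume $R\le N_0$.

Write every coordinate twice. This gives a code with $N=2N_0$ and $d=2d_0\ge2$. Apply Proposition 2.4 to it with

$$M=N_0^{\,t-1}(2R)^t.$$

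Since $M\le N^{2t}\le n^2$, all numbers in the instance are polynomially bounded.

If $d_0>N_0^{1-1/t}R$, then $d^t>M$, and (N) holds. If $d_0\le R$, then $d^t/M\le N_0^{-(t-1)}$. We have $n=O(N_0^{t+4})$ and $(t+4)(1-\varepsilon)<t-1$. Hence $n^{1-\varepsilon}\le N_0^{t-1}$ for large $N_0$, and (Y) holds. $\square$

One can instead use Theorem 2.1(a) with an integer $\gamma\ge2$, taking $t=1$ and $M=2\gamma R$. The same argument then gives violation at least $1/2-1/(2\gamma)$ in case (Y). In particular, Corollary 2.3 does not depend on [18].

It remains to prove Proposition 2.4. We first turn the code into a planar system of equations over $\mathbb F_2$, and then turn that system into a graph.

### 2.1. Planar parity systems

A *parity system* is a system of linear equations over $\mathbb F_2$, each involving exactly three distinct variables. Some variables $e_w$, $w\in L$, are designated as *outputs*, and the others are *inner*. The *incidence graph* joins each equation to its three variables.

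A *relation* is a pair $(S,\beta)$, with $S\subseteq L$ and $\beta\in\mathbb F_2$, such that every solution satisfies $\sum_{w\in S}e_w=\beta$. If the system is solvable, this means that $\sum_{w\in S}e_w=\beta$ is a sum of some of its equations. A *shift* is a solution of the homogeneous system that is zero on all outputs. A variable is *free* if some shift is nonzero on it.

A *tail* of the output $e_w$ is a set of nine equations

$$p^{j-1}+r^j+s^j=0,\qquad p^j+r^j+s^j=0\quad(j=1,\dots,4),\qquad p^4+q+e_w=0.\tag{2}$$

Here all variables except $e_w$ are inner, and only $p^0$ and $q$ may occur in other equations. The two equations containing $r^j$ and $s^j$ form the $j$th *buffer*. Over $\mathbb F_2$, a buffer merely says that $p^j=p^{j-1}$. Its purpose is that it imposes no condition on fractional points with $r^j=s^j=1/2$.

**Lemma 2.5.** *From a code as in Proposition 2.4 one can construct in polynomial time a solvable parity system $\Sigma$, with $O(N^{t+4})$ variables and equations and $N^{t+1}$ outputs, such that:*

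*(i) the incidence graph is planar;*

*(ii) the outputs have pairwise variable-disjoint tails, and every inner variable is free;*

*(iii) no relation has $|S|=1$, and the least size of a set $S$ for which $(S,1)$ is a relation is $d^t$.*

**Proof.** *Step 1: composing the code with itself.* Take $N$ complete $N$-ary trees $T_1,\dots,T_N$ of height $t$, and let $L$ be the set of all their leaves. Denote the children of a node $w$ by $w1,\dots,wN$. Introduce a variable $\sigma_w$ for every node, and impose $\sigma_w=1$ at every root. For every non-leaf node $w$ of $T_j$, and every vector $z$ in a fixed basis of the code, impose

$$z_j\sigma_w+\sum_{i=1}^Nz_i\sigma_{wi}=0.\tag{3}$$

A sum of these equations is specified by a multiplier $\beta_j\in\mathbb F_2$ for each root and a codeword $z^w$ for each non-leaf node $w$. Its right-hand side is $\sum_j\beta_j$. It involves only leaf variables exactly when, in each tree $T_j$,

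$$z^w_j=\beta_j\ \text{ for the root } w,\qquad z^{wi}_j=z^w_i\ \text{ for every non-leaf child } wi.$$

The coefficient of a leaf $wi$ is $z^w_i$.

Consider a sum that involves only leaf variables. Suppose that $w$ has height $h\ge1$ and $z^w\ne0$. Then $z^w$ has at least $d$ ones. If $h\geq 2$, each of these ones forces a nonzero codeword at the corresponding child. By induction, at least $d^h$ leaves below $w$ have coefficient 1.

If the right-hand side is 1, then some root has $z^w\ne0$, so at least $d^t$ leaves occur. In particular, no sum reads $0=1$, and the system is solvable. If any leaf occurs, then its parent has a nonzero codeword, so at least $d\ge2$ leaves occur.

To attain $d^t$, choose a codeword $z$ of weight $d$ and an index $j$ with $z_j=1$. Put $\beta_j=1$. Put $z^w=z$ at every non-leaf node of $T_j$ that is reached from the root using only indices in the support of $z$, including the root itself. Set all other multipliers to zero. Thus (iii) holds for the leaf variables of this system.

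*Step 2: three variables per equation.* Substitute $p_w+q_w$ for $\sigma_w$, with new variables $p_w$ and $q_w$. Since $d\ge2$, each equation (3) becomes $u_1+\dots+u_k=0$ with $k\ge4$ distinct variables. Order them so that $u_1=p_{w'}$ and $u_k=q_{w'}$ for some node $w'$. Using new variables $y_2,\dots,y_{k-2}$, replace the equation by the chain

$$u_1+u_2+y_2=0,\qquad y_{i-1}+u_i+y_i=0\quad(3\le i\le k-2),\qquad y_{k-2}+u_{k-1}+u_k=0.$$

Replace each root equation by $p_w+r+s=0$ and $q_w+r+s=1$, with new variables $r$ and $s$. For each leaf $w$, add an output $e_w$ and a tail with $p^0=p_w$ and $q=q_w$.

The output vectors of solutions of the new system are exactly the leaf vectors of solutions in Step 1. So the new system is solvable and satisfies (iii).

For any node $w$, the assignment with $p_w=q_w=1$, and with the pairs of all other nodes zero, extends to a shift. This shift is 1 on each $y_i=u_1+\dots+u_i$ of a chain that starts with $p_w$, because that sum contains $p_w$ but not $q_w$. If $w$ is a leaf, it is also 1 on $p^1,\dots,p^4$. Moreover, setting $r=s=1$ in one buffer or one root pair, and all else to zero, is a shift. Hence (ii) holds.

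*Step 3: removing crossings.* The *block* of a leaf is the incidence graph of its tail. The block of a non-leaf node $w$ is the incidence graph of the chains obtained from (3) at $w$, together with the two root equations if $w$ is a root. We include in it the pairs $p,q$ of $w$ and of all its children. Two blocks meet only if they belong to a parent and its child $w$, and then they share exactly $p_w$ and $q_w$.

In every block, temporarily join the two variables of each such pair by an auxiliary edge. Gluing planar graphs along a common edge preserves planarity. It therefore suffices to make each block planar with its auxiliary edges. A leaf block is already planar: it is a ring of edges and 4-cycles, with $e_w$ attached by a pendant edge.

A non-leaf block has $O(N^2)$ vertices and edges. Draw it with straight edges and with its vertices in convex position, placing the two variables of each pair consecutively. We can ensure that no three edges cross at one point. For example, choose integer points on a parabola one at a time, each avoiding the polynomially many lines through an earlier point and an earlier crossing. The auxiliary edges are not crossed, and there are $O(N^4)$ crossings.

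Consider a crossing between the edge from a variable $u$ to an equation $E$ and the edge from a variable $v$ to an equation $E'$. Introduce new inner variables $r,s,r',s',g,h,u',v',v''$ and the equations

$$\begin{gathered}
u+r+s=0,\qquad u'+r'+s'=0,\\
v+r+g=0,\qquad v''+r+g=0,\qquad v''+r'+g=0,\\
v''+s+h=0,\qquad v'+s+h=0,\qquad v'+s'+h=0.
\end{gathered}\tag{4}$$

Replace $u$ by $u'$ in $E$, and $v$ by $v'$ in $E'$. Fig. 1 shows how to draw the new vertices in a small disc around the crossing. The crossing disappears and no new one arises.

```
                v
                |
                *
               / \
              r   g   r'
             / \ / \ / \
            /   *   *   \
           /     \ /     \
      u --*       v''     *-- u' -- E
           \     /       /
            \   *       /
             \ / \     /
              s   h   s'
               \ / \ /
                *   *
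                 \ /
                  v'
                  |
                  E'
```

**Fig. 1.** Removing a crossing. The stars are the eight equations (4).

The solutions of (4) are given by arbitrary values of $u$, $v$ and $r$, with

$$u'=u,\quad v'=v''=v,\quad r'=r,\quad s=s'=u+r,\quad g=v+r,\quad h=u+v+r.$$

So the solutions of the old system are exactly the restrictions of solutions of the new one, and the same holds for shifts. The variables $u$ and $v$ are inner, hence free, and therefore $u',v',v''$ are free. The other six new variables change when $r$ changes, so they are free too. Thus (ii) and (iii) are preserved.

Remove all crossings in this way, and delete the auxiliary edges. There are at most $2N^t$ non-leaf blocks and $N^{t+1}$ tails, so the total size is $O(N^{t+4})$. $\square$

### 2.2. The graph and the point

Let $U$ be the set of variables of $\Sigma$, and fix a plane embedding of its incidence graph. We build $G=(V,E(G))$ from two kinds of pieces.

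For a variable $u$ with $k$ occurrences, take a path

$$v_0(u),\ \bar v_0(u),\ v_1(u),\ \bar v_1(u),\ \dots,\ v_k(u),\ \bar v_k(u).$$

Number the occurrences $1,\dots,k$ in their cyclic order around $u$.

For an equation $u_1+u_2+u_3=\beta$, take a 9-cycle

$$a_1,\ \bar a_1,\ a_1',\ a_2,\ \bar a_2,\ a_2',\ a_3,\ \bar a_3,\ a_3'.$$

Add three vertices $c_1,c_2,c_3$ that complete the triangles $\{c_1,a_2',a_3\}$, $\{c_2,a_3',a_1\}$ and $\{c_3,a_1',a_2\}$. If this equation is occurrence number $h$ of $u_i$, join $c_i$ to $\bar v_h(u_i)$ when $\beta=1$, and to $v_h(u_i)$ when $\beta=0$.

Every vertex has degree at most three. The vertices $c_1,c_2,c_3$ lie on the outer face of their piece, and the edges leave each path in the order given by the embedding. Hence $G$ is planar. Its size is linear in that of $\Sigma$. Its maximal cliques are the listed triangles and the edges that lie in no triangle. Each vertex is in at most three of them.

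Define an affine map $\varphi:\mathbb R^U\to\mathbb R^V$ as follows. For $\xi\in\mathbb R^U$, give $v_h(u)$ the value $\xi(u)$ and $\bar v_h(u)$ the value $1-\xi(u)$. In the piece of an equation, give $c_i$ the value

$$\ell_i=\begin{cases}\xi(u_i)&\text{if }\beta=1,\\ 1-\xi(u_i)&\text{if }\beta=0.\end{cases}$$

For $\{i,j,k\}=\{1,2,3\}$, give both $a_i$ and $a_i'$ the value

$$\theta_i=\tfrac12(1+\ell_i-\ell_j-\ell_k),$$

and give $\bar a_i$ the value $1-\theta_i$. Since $\ell_k+\theta_i+\theta_j=1$, we have $A_G\varphi(\xi)=\mathbf 1$ for all $\xi$.

Call $\xi\in[0,1]^U$ *admissible* if each equation of $\Sigma$ either has two variables of value $1/2$, or has three variables with values in $\{0,1\}$ that satisfy it modulo 2.

In the first case, $(\ell_1,\ell_2,\ell_3)$ is a permutation of $(\frac12,\frac12,\lambda)$ with $\lambda\in[0,1]$, and each $\theta_i$ is $\lambda/2$ or $(1-\lambda)/2$. In the second case, $\ell_1+\ell_2+\ell_3$ is odd, and each $\theta_i$ is 0 or 1. Consequently,

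$$\varphi(\xi)\in F(G):=\{x\ge\mathbf 0: A_Gx=\mathbf 1\}\subseteq Q(G)\qquad\text{for every admissible }\xi.\tag{5}$$

Let $\hat\xi$ equal $1/M$ on the outputs and $1/2$ on the inner variables, and put $\hat x=\varphi(\hat\xi)$. No equation contains two outputs, so $\hat\xi$ is admissible. This proves Proposition 2.4(a).

### 2.3. The cut

**Proof of Proposition 2.4(b).** Read the equations $A_Gx=\mathbf 1$ over $\mathbb F_2$, and consider the piece of an equation $u_1+u_2+u_3=\beta$. Adding the rows of its three triangles and its six other edges gives

$$x_{c_1}+x_{c_2}+x_{c_3}=1.$$

Adding the rows of the edges on the path from $c_i$ to $v_0(u_i)$ gives $x_{c_i}+x_{v_0(u_i)}=\beta+1$. Together, these give

$$x_{v_0(u_1)}+x_{v_0(u_2)}+x_{v_0(u_3)}=\beta.$$

So every equation of $\Sigma$, written in the variables $x_{v_0(u)}$, is a sum of rows of $A_Gx=\mathbf 1$ modulo 2.

By Lemma 2.5, there is a relation $(S,1)$ with $|S|=d^t$, and it is a sum of equations of $\Sigma$. Hence there is a family of an odd number of maximal cliques such that the vertices covered an odd number of times are exactly the $v_0(e_w)$, $w\in S$. Let $\mu$ select these clique inequalities and the nonnegativity inequalities of these vertices.

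The clique inequalities are tight at $\hat x$, and each selected nonnegativity inequality has slack $1/M$. By (1), the violation is $\frac12(1-d^t/M)$. A vertex covered $k\le3$ times has coefficient $\lfloor k/2\rfloor\in\{0,1\}$ in the cut. $\square$

### 2.4. The split closure

**Proof of Proposition 2.4(c).** Suppose that $d^t\ge M$. Fix $(\pi,\pi_0)\in\mathbb Z^{n+1}$ and put $f(\xi)=\pi^{\mathsf T}\varphi(\xi)$. We may assume that $\pi_0<f(\hat\xi)<\pi_0+1$. By (5), it suffices to write $\hat\xi$ as a convex combination of admissible points at which $f$ lies outside the open interval $(\pi_0,\pi_0+1)$.

Each coordinate of $2\varphi(\xi)$ is an affine function with integer coefficients. Modulo 2, it vanishes for the path vertices and for the vertices $c_i$. For a vertex on the 9-cycle of the equation $u_1+u_2+u_3=\beta$, it equals $\xi(u_1)+\xi(u_2)+\xi(u_3)+\beta$ modulo 2. Therefore

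$$f(\xi)=\tfrac12(\alpha^{\mathsf T}\xi-\alpha_0),\qquad \alpha\in\mathbb Z^U,\ \alpha_0\in\mathbb Z,$$

where the congruence $\alpha^{\mathsf T}\xi\equiv\alpha_0\pmod2$ is the sum of a set $\Gamma$ of equations of $\Sigma$. In particular:

$$f(\xi)\in\mathbb Z\ \text{ if }\xi\in\{0,1\}^U\text{ violates an even number of the equations in }\Gamma.\tag{6}$$

Call a buffer *idle* if $\alpha$ is zero on both of its variables $r^j$ and $s^j$.

*Case 1. Some tail has no idle buffer.* In each of its four buffers, choose one of $r^j,s^j$ on which $\alpha$ is nonzero. Let $\Delta\in\mathbb R^U$ equal $\pm1/2$ on these four variables, with the sign of $\alpha$, and zero elsewhere.

Every equation still has two variables of value $1/2$ at $\hat\xi+\Delta$ and at $\hat\xi-\Delta$. So both points are admissible. Since $\frac12\alpha^{\mathsf T}\Delta\ge1$, we have

$$f(\hat\xi+\Delta)>\pi_0+1\qquad\text{and}\qquad f(\hat\xi-\Delta)<\pi_0.$$

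The point $\hat\xi$ is the midpoint of these two points.

*Case 2. Every tail has an idle buffer.* For each $w\in L$, choose an idle buffer in the tail of $e_w$. Let $j(w)$ be its index, and let $E_w$ be its equation $p^{j(w)}+r^{j(w)}+s^{j(w)}=0$. Put

$$S=\{w\in L: E_w\in\Gamma\}.$$

We construct a random admissible point with mean $\hat\xi$ at which $f$ is always an integer.

First we choose a random vector $\eta\in\{0,1\}^L$, each of whose entries has mean $1/M$, and a solution $\xi^*$ of $\Sigma$, possibly depending on $\eta$, such that always

$$\sum_{w\in S}\eta_w\equiv\sum_{w\in S}\xi^*(e_w)\pmod2.\tag{7}$$

If $S$ is empty, any choice will do. If the right-hand side of (7) takes both values on the solutions of $\Sigma$, choose the entries of $\eta$ independently and then choose $\xi^*$ to match.

Otherwise $(S,\beta)$ is a relation for some $\beta\in\{0,1\}$, and $k=|S|\ge2$ by Lemma 2.5(iii). If $\beta=1$, the same lemma gives $k\ge d^t\ge M$. Let $k'\in\{k-1,k\}$ have the parity of $\beta$. Then

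$$\beta\le k/M\le k/2\le k'.$$

So there is a random number $K\in\{\beta,k'\}$ with mean $k/M$. On $S$, let $\eta$ be the incidence vector of a uniformly random $K$-element subset. Outside $S$, choose its entries independently. Now (7) holds for any solution $\xi^*$.

Next we modify $\xi^*$ in three steps.

1. For every $w$ with $\xi^*(e_w)\ne\eta_w$, flip $e_w$, the variables $p^i$ with $i\ge j(w)$, and the variables $s^i$ with $i>j(w)$, in the tail of $e_w$. By (2), this violates $E_w$ and no other equation. The outputs now equal $\eta$. By (7), an even number of the equations in $\Gamma$ are violated.

2. Add, modulo 2, an independent and uniformly random element of the vector space of shifts. This changes neither the outputs nor the set of violated equations. Hence $f$ is an integer by (6). Every inner variable is free, so each is now uniformly distributed on $\{0,1\}$.

3. In every chosen idle buffer, reset $r^{j(w)}$ and $s^{j(w)}$ to $1/2$. This changes neither $f$ nor the mean of any variable.

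In the resulting point, each equation of a chosen buffer has two variables of value $1/2$. Every other equation has 0/1 values and is satisfied. The point is therefore admissible, $f$ is an integer at it, and its mean is $\hat\xi$. It takes finitely many values, so this is the required convex combination. $\square$

## 3. Polynomially solvable cases

The first result shows that the exponent in Theorem 2.2 cannot be lowered to $-1$ unless P = NP. It extends the algorithm for maximally violated cuts [9] by combining enumeration with Gaussian elimination, as is done for approximate decoding in [3].

**Proposition 3.1.** *Fix an integer $c\ge1$. There is a polynomial-time algorithm that, given an integer system $Ax\le b$ in $n\ge3c$ variables and a rational solution $\hat x$, finds a violated $\{0,1/2\}$-cut whenever some such cut has violation at least $1/2-c/n$.*

**Proof.** Call a row *heavy* if its slack at $\hat x$ exceeds $1/(4n+4)$, and *light* otherwise. By (1), a cut with violation at least $1/2-c/n$ uses rows of total slack at most $2c/n$. At most $8c(n+1)/n\le16c$ of these rows are heavy.

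Enumerate all sets $T$ of at most $16c$ heavy rows. For each $T$, use Gaussian elimination over $\mathbb F_2$ to look for light rows that, together with $T$, give a vector $\mu$ with $\mu^{\mathsf T}(A,b)\equiv(\mathbf 0,1)$. This system has $n+1$ equations. If it is solvable, we obtain a solution with at most $n+1$ light rows, whose total slack is at most $1/4$.

For the correct $T$, the total slack is at most $2c/n+1/4<1$, so the resulting cut is violated. $\square$

The second result concerns the class of graphs.

**Proposition 3.2.** *Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ omits some planar graph, then a most violated $\{0,1/2\}$-cut for the clique system of a graph in $\mathcal G$ can be found in polynomial time. Otherwise, deciding whether a violated cut exists is strongly NP-complete.*

**Proof.** The second statement follows from Corollary 2.3. In the first case, the graphs in $\mathcal G$ have treewidth at most a constant $k$ [22]. A rooted tree decomposition of width at most $k$ can be computed in polynomial time [4]. We may take it to be binary, with an empty root bag. Every maximal clique lies in a bag, and we assign it to one such node.

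By (1), we seek a family of an odd number of maximal cliques of least cost. The cost is the total slack of the cliques, plus the sum of $\hat x_v$ over the vertices covered an odd number of times.

For each node, consider the families of cliques assigned to its subtree. Classify them by the parity of their size and by the parity with which each vertex of the bag is covered. For each of these at most $2^{k+2}$ classes, store the least cost, where only vertices outside the bag are charged. Such vertices, if they occur in the subtree, lie in no clique assigned elsewhere.

The table of a node is obtained by trying all pairs of entries of its children and all subsets of the cliques assigned to it. Parities add modulo 2, and $\hat x_v$ is charged when an oddly covered vertex $v$ leaves the bag. The odd entry at the root is the optimum. $\square$

Graphs of maximum degree two have treewidth at most two. So the degree bound in Theorem 2.2 is also best possible unless P = NP.

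## 4. Concluding remarks

The split closure in case (N) cannot be replaced by the integer hull unless NP = coNP. A point of the integer hull is a convex combination of at most $n+1$ incidence vectors of stable sets. Both cases would then have short certificates, and a many-one reduction from SAT would put SAT in coNP.

All the points used in Section 2.4 lie in $F(G)$, and the cut of Section 2.3 uses only tight clique rows and nonnegativity. The gap between (Y) and (N) therefore also holds for the set-partitioning system $A_Gx=\mathbf 1$, $x\ge\mathbf 0$ and for the set-covering system $A_Gx\ge\mathbf 1$, $x\ge\mathbf 0$. Adding the bounds $x\le\mathbf 1$ to any of the three systems does not affect it.

The $\{0,1/2\}$-closure and the Gomory–Chvátal closure of $Q(G)$ are described by inequalities with polynomially bounded integer coefficients. By the equivalence of optimization and separation [17], linear optimization over either closure is NP-hard under Turing reductions for planar graphs of maximum degree three.

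We do not settle what happens when the violation is $1/2-g(n)/n$ for an unbounded function $g(n)=n^{o(1)}$.
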